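# Sharp Bounds for the Principal Survivor Quantile Contrast under an Unspecified Frailty

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantiles of residual lifetime at a landmark time can be compared among the survivors of each treatment arm or among those who would survive under both. The first comparison is identified, but only the second concerns a fixed population. We ask at which two quantile levels the observed survivors must be compared in order to reproduce the always-survivor contrast. When the potential event times share a proportional hazards frailty of arbitrary distribution, we show that the possible pairs of levels form an explicit curvilinear triangle. The triangle depends only on the target level and the two landmark survival probabilities, and frailties with three support points are dense in it. This gives sharp bounds on the Principal Survivor Quantile Contrast without monotonicity or a parametric frailty family, together with a sharp sensitivity analysis for the size of the harmed stratum. The bounds admit doubly robust estimation. With constant hazards after the landmark, the observed contrast is conservative under every frailty exactly when the late hazard ratio times the early risk ratio is at most one. We also obtain the exact regions under two weaker positive dependence assumptions that cover Gaussian copulas.

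**Keywords:** Causal inference; Frailty; Partial identification; Principal stratification; Quantile residual life

## 1 Introduction

Patients who have come through a period of high risk often want to know how treatment bears on the time they have left. Hong et al. (2026) introduced two estimands for this purpose. The Observed Survivor Quantile Contrast (OSQC) compares residual-life quantiles among those alive at a landmark $t_0$ under each treatment. The Principal Survivor Quantile Contrast (PSQC) makes the comparison within the principal stratum (Frangakis and Rubin, 2002) of individuals who would be alive under both. Hong et al. identify the PSQC under monotonicity and principal ignorability given measured covariates. Their adjustment therefore removes only the selection that those covariates explain.

Existing ways of allowing for unmeasured selection fall into two groups. Trimming bounds (Zhang and Rubin, 2003; Imai, 2008) leave the selection unrestricted and can be very wide without monotonicity. Chen et al. (2026) narrow such bounds for stratum means by limiting ratios between strata. The second group specifies the dependence between the potential event times up to a parameter. Martinussen et al. (2020) and Axelrod and Nevo (2023) use parametric frailty families for the causal hazard ratio, and Bae et al. (2026) use a Gaussian copula for the PSQC. Conclusions from these analyses are conditional on the chosen family.

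Related qualitative results are known in reliability theory. Longobardi and Pellerey (2019) give copula conditions under which knowing that one lifetime exceeds $t_0$ stochastically increases the residual life of another. Other work gives conditions under which a marginal hazard ordering carries over to joint survivors (Pellerey and Zalzadeh, 2015; Belzunce et al., 2016; Pellerey and Spizzichino, 2016). These results concern the direction of selection. To our knowledge, its exact range over all frailty distributions has not been determined.

We determine this range through a question specific to quantile contrasts. The PSQC at level $\tau$ equals a difference of observed-survivor quantiles taken at two other levels, $\tau_1$ under treatment and $\tau_0$ under control. Which pairs $(\tau_0,\tau_1)$ can occur? Our main result is a closed-form answer. Its central constraint is

$$
P(T_0\le t_0)\Big(1-\frac{\tau}{\tau_0}\Big)\le P(T_1\le t_0)\Big(1-\frac{\tau}{\tau_1}\Big),
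$$

where $T_a$ is the potential event time and arm 1 has the higher landmark survival. Thus any shift of level in the control arm forces a shift of known minimum size in the treated arm.

Section 2 states the assumptions and the sharp bounds, and Section 3 treats estimation and inference. Section 4 is a supplementary analysis without the frailty structure. Section 5 compares the bounds numerically, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Causal framework for always-survivor quantiles

### 2.1 Setup and target estimand

We observe independent copies of $(X,A,Y,\Delta)$, where $X$ denotes baseline covariates and $A\in\{0,1\}$ is treatment. For an event time $T$ and a censoring time $C$, we set $Y=\min(T,C)$ and $\Delta=I(T\le C)$. The curves $\bar F_a(t)=P(T_a>t)$ are taken to be continuous and strictly decreasing from 1 to 0 on $[0,\infty)$.

Fix $t_0>0$ and $\tau\in(0,1)$, and write

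$$
u=\bar F_0(t_0),\qquad v=\bar F_1(t_0),\qquad \sigma=1-\tau,\qquad \rho=\frac{1-v}{1-u}.
$$

We label the arms so that $u\le v$. The landmark risk ratio $\rho$ then lies in $(0,1]$.

The residual-life quantile at level $r$ among survivors under arm $a$ is

$$
q_a(r)=\bar F_a^{-1}\{(1-r)\bar F_a(t_0)\}-t_0,
$$

and the OSQC is $\delta(r)=q_1(r)-q_0(r)$. Let $\mathcal A=\{T_0>t_0,T_1>t_0\}$ be the always-survivor stratum and put $p=P(\mathcal A)$. The harmed stratum $\{T_1\le t_0<T_0\}$ has probability $h=u-p$.

Let $q_a^{PS}$ be the $\tau$-quantile of $T_a-t_0$ given $\mathcal A$. Our target is the PSQC, $\delta^{PS}=q_1^{PS}-q_0^{PS}$. Define the *matching levels*

$$
\tau_a=P(T_a-t_0\le q_a^{PS}\mid T_a>t_0),\qquad a=0,1.
$$

Then

$$
\delta^{PS}=q_1(\tau_1)-q_0(\tau_0). \tag{1}
$$

All the unidentified content of the PSQC lies in the pair $(\tau_0,\tau_1)$. Independence of $T_0$ and $T_1$ gives the pair $(\tau,\tau)$. Rank preservation, meaning $\bar F_0(T_0)=\bar F_1(T_1)$, gives $(\tau,m(\tau))$, where

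$$
m(r)=1-(1-r)u/v .
$$

### 2.2 Assumptions

**Assumption 1 (Identification of the margins).** We have $T=T_A$, $T_a\perp A\mid X$ and $T\perp C\mid A,X$. The probabilities $e_a(X)=P(A=a\mid X)$ and $G_a(t\mid X)=P(C>t\mid A=a,X)$ are bounded away from zero for $t$ up to a horizon $t^*$.

**Assumption 2 (Shared frailty).** There are a random variable $Z\in(0,\infty)$ and continuous increasing functions $H_0,H_1$ such that $P(T_a>t\mid Z)=\exp\{-ZH_a(t)\}$.

**Assumption 3 (Latent principal ignorability).** For each $a$, $T_a$ is independent of $I(T_{1-a}>t_0)$ given $Z$ and $T_a>t_0$. Moreover, $P(\mathcal A\mid Z)=e^{-wZ}$ for a constant $w\le H_0(t_0)+H_1(t_0)$.

**Assumption 4 (Bounded harm).** For a specified $\eta\in[0,1]$, $h\le\eta$.

Assumption 1 identifies $\bar F_0$ and $\bar F_1$ on $[0,t^*]$. Assumption 2 is the frailty model of Vaupel et al. (1979) with no restriction on the law of $Z$, which may combine measured and unmeasured risk factors. Since $H_0$ and $H_1$ are unrelated, the treatment effect may vary freely over time.

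In Assumption 3, necessarily $w\ge H_0(t_0)$, and the two ends of the range of $w$ are familiar models. The upper end holds when $T_0\perp T_1\mid Z$, as in Martinussen et al. (2020) and Axelrod and Nevo (2023). The lower end is monotonicity. In particular, the PSQC assumptions of Hong et al. (2026), combined with their stratified Cox outcome model, form the special case $Z=\exp(\beta^\top X)$ and $w=H_0(t_0)$. Assumption 4 imposes monotonicity when $\eta=0$ and is vacuous when $\eta=1$.

We call a value *attainable* if it arises from a joint law of $(T_0,T_1)$ with margins $\bar F_0,\bar F_1$ that satisfies the assumptions under consideration. Sharpness is always meant relative to these two curves.

### 2.3 Partial identification of the PSQC

Let $s^*$ be the smaller root of

$$
Q(s)=s^2-\{\tau+\sigma(u+v)\}s+\sigma uv .
$$

It lies in $(0,\sigma u)$. Put

$$
\bar\tau=1-\max\{s^*,\ \sigma(u-\eta)\}/u .
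$$

Let $\mathcal R_\eta$ be the set of $(\tau_0,\tau_1)\in(0,1)^2$ such that

$$
\tau\le\tau_0\le\bar\tau,\qquad \tau_1\le m(\tau_0), \tag{2}
$$

$$
(1-u)(1-\tau/\tau_0)\le(1-v)(1-\tau/\tau_1), \tag{3}
$$

$$
(\tau_0-\tau)\,u\,(v-u+\eta)\le(\tau_1-\tau)\,v\,\eta. \tag{4}
$$

**Theorem 1 (Sharp region for the matching levels).** *Under Assumptions 2–4, the closure of the set of attainable pairs $(\tau_0,\tau_1)$ is $\mathcal R_\eta$. The closure is unchanged if $Z$ is restricted to at most three values. For $\eta>0$, it is also unchanged if, in addition, $T_0\perp T_1\mid Z$.*

The proof is in Appendix A. When $\eta=1$, constraint (4) is redundant, and for $u<v$ the region is a triangle with one curved side. Two of its corners correspond to independence and rank preservation. The third, $(\bar\tau,m(\bar\tau))$, is approached when a fraction $s^*$ of the population has negligible risk and everyone else shares one frailty value. As $\eta$ decreases to zero, (4) shrinks the triangle to its side $\tau_0=\tau$.

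The lower boundary of $\mathcal R_\eta$ is

$$
\ell(r)=\max\Big\{\frac{\rho\tau r}{\tau-(1-\rho)r},\ \ \tau+(r-\tau)\frac{u(v-u+\eta)}{\eta v}\Big\},\qquad \tau\le r\le\bar\tau,
$$

with $\ell(\tau)=\tau$ when $\eta=0$. Combining the region with (1) reduces the identification problem to two one-dimensional searches.

**Corollary 1 (Sharp bounds).** *Under Assumptions 2–4, the attainable values of $\delta^{PS}$ form an interval with endpoints*

$$
L=\min_{\tau\le r\le\bar\tau}\big[q_1\{\ell(r)\}-q_0(r)\big],\qquad
U=\max_{\tau\le r\le\bar\tau}\big[q_1\{m(r)\}-q_0(r)\big].
$$

The quantity maximized in $U$ is $\bar F_1^{-1}(s)-\bar F_0^{-1}(s)$ with $s=(1-r)u$. The upper bound is therefore the largest ordinary quantile treatment effect over an explicit window. Both bounds use the survival curves only down to height $s^*$, so one can check whether follow-up is long enough to compute them.

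The next result says when the OSQC is itself the sharp lower bound.

**Corollary 2 (When the OSQC is conservative).** *Under Assumptions 2–4:*

1. *$\min_{\tau\le r\le\bar\tau}\delta(r)\le L\le\delta(\tau)$. In particular, $L=\delta(\tau)$ under monotonicity.*
2. *If $q_1$ is convex on $[\tau,1)$ and $q_1-\rho q_0$ is nondecreasing on $[\tau,\bar\tau]$, then $L=\delta(\tau)$.*
3. *Suppose $\eta=1$ and the marginal hazards after $t_0$ are constants $\lambda_0,\lambda_1$. Then $L=\delta(\tau)$ if and only if $\rho\,\lambda_1/\lambda_0\le1$.*

The corollaries are proved in Appendix B. By part 1, an OSQC that is positive throughout $[\tau,\bar\tau]$ implies a positive PSQC under every frailty. Part 3 shows that the OSQC can remain conservative even when the hazard ratio reverses after the landmark.

**Remark (What parametric analyses miss).** Under a gamma frailty of any variance, $\tau_0\le1-(1-\tau)^2$; see Appendix B. No such restriction holds in general. For $\tau=0.3$ and $u=v=0.3$, every gamma frailty gives $\tau_0\le0.51$, whereas $\bar\tau\approx0.66$ when $\eta=1$.

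Nor do independence and rank preservation bracket the PSQC. When $u=v$, both give $\delta^{PS}=\delta(\tau)$. The sharp bounds are instead the minimum and maximum of $\delta(r)$ over $[\tau,\bar\tau]$.

## 3 Estimation and Inference

### 3.1 Doubly robust estimator of the bounds

The bounds depend only on the two marginal curves, so no principal score has to be modelled. With $\mu_a(t\mid X)=P(T>t\mid A=a,X)$, we use the standard augmented estimator

$$
\widehat{\bar F}_a(t)=\frac1n\sum_{i=1}^n\Big[\frac{I(A_i=a)}{\widehat e_a(X_i)}\Big\{\frac{I(Y_i>t)}{\widehat G_a(t\mid X_i)}-\widehat\mu_a(t\mid X_i)\Big\}+\widehat\mu_a(t\mid X_i)\Big].
$$

Let $\widehat u,\widehat v$ be the estimates at $t_0$. Define $\widehat{\bar F}_a^{-1}(s)=\inf\{t\in[t_0,t^*]:\widehat{\bar F}_a(t)\le s\}$, with $\inf\emptyset=t^*$.

Let $\mathcal S(u,v)$ be the image of $\mathcal R_\eta$ in the coordinates

$$
s_0=(1-\tau_0)u,\qquad s_1=(1-\tau_1)v. \tag{5}
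$$

For $u>v$, define $\mathcal S(u,v)$ by exchanging the arms, so that $\eta$ always bounds the smaller discordant stratum. The estimators $\widehat L$ and $\widehat U$ are the infimum and supremum of $\widehat{\bar F}_1^{-1}(s_1)-\widehat{\bar F}_0^{-1}(s_0)$ over $\mathcal S(\widehat u,\widehat v)$.

**Theorem 2 (Double robustness and rate).** *Suppose Assumption 1 holds and, for each $a$, $\bar F_a(t^*)<s^*$ and $T_a$ has a density bounded away from zero on $[t_0,t^*]$. Let*

$$
\epsilon_n=\max_a\sup_{t_0\le t\le t^*}|\widehat{\bar F}_a(t)-\bar F_a(t)| .
$$

1. *There is a constant $B$ such that $|\widehat L-L|+|\widehat U-U|\le B\epsilon_n$ whenever $\epsilon_n$ is small enough.*
2. *Suppose $\widehat G_a,\widehat e_a,\widehat\mu_a$ converge uniformly in probability to $G_a$, a function $e_a^\dagger$ bounded away from zero, and a conditional survival function $\mu_a^\dagger$, respectively. If $e_a^\dagger=e_a$ or $\mu_a^\dagger=\mu_a$ for each $a$, then $\widehat L$ and $\widehat U$ are consistent.*

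The proof is in Appendix C. Part 1 applies to any estimators of the two curves and includes the case $u=v$. Uniformly root-$n$ consistent curves therefore give root-$n$ consistent bounds.

### 3.2 Inference

Because the optimizing level need not be unique, we project a simultaneous confidence band for the curves. Suppose $\liminf P(\epsilon_n\le c_n)\ge1-\alpha$; for constructions of such bands, see Westling et al. (2024). Define

$$
L^-=\inf\big\{\widehat{\bar F}_1^{-1}(s_1+c_n)-\widehat{\bar F}_0^{-1}(s_0-c_n)\big\},\qquad
U^+=\sup\big\{\widehat{\bar F}_1^{-1}(s_1-c_n)-\widehat{\bar F}_0^{-1}(s_0+c_n)\big\}.
$$

Both extrema run over $(s_0,s_1)\in\mathcal S(u',v')$ and over $u',v'\in(0,1)$ within $c_n$ of $\widehat u,\widehat v$. Under the conditions of Theorem 2(1), $[L^-,U^+]$ contains $[L,U]$ whenever $\epsilon_n\le c_n$ (Appendix C). Its asymptotic coverage of the whole identified interval is thus at least $1-\alpha$.

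## 4 Supplementary Analysis: Removing the Frailty Structure

We now replace Assumptions 2–4 with conditions on the survival copula $K$, defined by

$$
P(T_0>t,T_1>t')=K\{\bar F_0(t),\bar F_1(t')\}.
$$

**Assumption 5 (Mutual stochastic increasingness).** $K$ is concave in each argument.

**Assumption 6 (Exchangeable ranks).** $K$ is symmetric.

Assumption 5 says that each potential event time is stochastically increasing in the other (Nelsen, 2006). Frandsen and Lefgren (2021) used this condition to bound the distribution of treatment effects. Both assumptions hold for Gaussian copulas with nonnegative correlation and for frailty models with $T_0\perp T_1\mid Z$.

**Theorem 3 (Sharp regions under positive dependence).**

1. *Under Assumption 5, the attainable pairs are exactly those with*

$$
\tau\le\tau_0\le1-s^*/u,\qquad \tau\le\tau_1\le1-s^*/v .
$$

2. *Under Assumptions 5 and 6, they are exactly those with $\tau\le\tau_0\le1-s^*/u$ and*

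$$
\max\Big\{\frac{u}{v}\tau_0,\ \ \tau+(\tau_0-\tau)\frac{\tau u}{v-\sigma u}\Big\}\le\tau_1\le m(\tau_0).
$$

The proof is in Appendix D. The first region is the smallest rectangle containing $\mathcal R_1$, so the frailty model does not narrow the range of either matching level separately. Its contribution is to tie the two levels together.

Exchangeability alone adds the upper boundary $m$. Hence the bound $U$ with $\eta=1$ remains valid and sharp under Assumptions 5 and 6. Only the lower bound relies on proportional hazards in the frailty.

## 5 Numerical Illustration

Take $\tau=0.3$, $u=0.6$ and $v=0.7$, with constant hazards $\lambda_0=1$ and $\lambda_1$ after the landmark. Then $\rho=0.75$ and $s^*\approx0.337$. The corners of $\mathcal R_1$ are $(0.3,0.3)$, $(0.3,0.4)$ and approximately $(0.439,0.519)$.

Table 1 evaluates the population bounds. Its first two rows are the trimming bounds. These allow each $\tau_a$ to range over $[\tau p/\bar F_a(t_0),\,1-\sigma p/\bar F_a(t_0)]$, with $p=u+v-1$ and $p=u$, respectively.

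**Table 1.** Sharp bounds on the PSQC under different cross-world assumptions.

| Assumptions | $\lambda_1=0.8$ | $\lambda_1=1$ | $\lambda_1=1.5$ |
|---|---|---|---|
| None | [−0.878, 1.342] | [−0.912, 1.041] | [−0.958, 0.640] |
| Monotonicity only | [0.015, 0.282] | [−0.059, 0.154] | [−0.159, −0.016] |
| Assumption 5 | [−0.132, 0.558] | [−0.221, 0.375] | [−0.340, 0.131] |
| Assumptions 5 and 6 | [0.039, 0.337] | [−0.085, 0.154] | [−0.249, −0.016] |
| Frailty, $\eta=1$ | [0.089, 0.337] | [0, 0.154] | [−0.122, −0.016] |
| Frailty, $\eta=0$ | [0.089, 0.282] | [0, 0.154] | [−0.119, −0.016] |
| OSQC | 0.089 | 0 | −0.119 |
| PSQC under rank preservation | 0.282 | 0.154 | −0.016 |

In the first column, the frailty interval without monotonicity has about one ninth of the width of the assumption-free interval. It excludes zero and extends beyond the value under rank preservation.

In the second column, the observed survivors have identical residual-life distributions. The PSQC is then nonnegative under every frailty, but it can be negative under a symmetric, positively dependent copula. In the third column, $\rho\lambda_1/\lambda_0>1$, and the lower bound for $\eta=1$ falls below the OSQC, as Corollary 2 predicts.

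## 6 Discussion

Under a shared frailty, survivor selection moves the two quantile levels within a region that can be computed from the landmark survival probabilities alone. An analyst who has estimated the OSQC over a range of levels can therefore bound the PSQC with no further modelling.

The results also affect how agreement between the OSQC and a covariate-adjusted PSQC estimate should be read. If the measured covariates have no prognostic value, the two estimates have the same limit. The interval $[L,U]$ remains sharp in that case and may be wide. Agreement is therefore not evidence against selection on unmeasured frailty.

Three limitations remain. First, the bounds are sharp given the marginal curves, and prognostic covariates may permit narrower ones. Second, they hold simultaneously over all $(\tau,t_0)$ at which the assumptions hold, but different values of $(\tau,t_0)$ may require different extremal frailties. We have not characterized the joint identified set. Third, we have not studied the finite-sample behavior of the confidence interval, which may be conservative.

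## A Proof of Theorem 1: Sharp Region

We work in the coordinates (5) and put

$$
D_0=\sigma u-s_0=u(\tau_0-\tau),\qquad D_1=\sigma v-s_1=v(\tau_1-\tau).
$$

Expanding each expression shows that

$$
\begin{aligned}
Q(s)&=(\sigma v-s)(u-s)-\tau s(1-u)\\
&=(\sigma u-s)(v-s)-\tau s(1-v)\\
&=\sigma(u-s)(v-s)-\tau s(1-s).
\end{aligned} \tag{A1}
$$

Thus $Q(0)>0>Q(\sigma u)$. So $s^*$ is a simple root in $(0,\sigma u)$, and $Q<0$ on $(s^*,\sigma u]$.

### Step 1: Representation by the Laplace transform

Let $\psi(\xi)=E(e^{-\xi Z})$, a continuous strictly decreasing map of $[0,\infty)$ onto $(0,1]$. Assumption 2 gives $H_a=\psi^{-1}\circ\bar F_a$. Write $x=\psi^{-1}(u)$ and $y=\psi^{-1}(v)$. Then $y\le x\le w\le x+y$ and $p=\psi(w)$.

By Assumption 3, for $t\ge t_0$,

$$
P(T_a>t,\ \mathcal A)=\psi\{w+H_a(t)-H_a(t_0)\}.
$$

Let $d>0$ solve $\psi(w+d)=\sigma p$. In both arms, $H_a(t_0+q_a^{PS})=H_a(t_0)+d$. Hence

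$$
s_0=\psi(x+d),\qquad s_1=\psi(y+d). \tag{A2}
$$

For $k\ge0$, define $\phi_k(s)=\psi\{\psi^{-1}(s)+k\}$, with $\phi_k(0)=0$. Its derivative is $\psi'(\xi+k)/\psi'(\xi)$ at $\xi=\psi^{-1}(s)$. By Hölder's inequality, $-\psi'(\xi)=E(Ze^{-\xi Z})$ is log-convex, so this ratio is nondecreasing in $\xi$. Therefore $\phi_k$ is increasing and concave on $[0,1]$. This fact is standard; compare Müller and Scarsini (2005).

### Step 2: Consequences of concavity

The function $\phi_d$ takes the values $\sigma p,s_0,s_1$ at the points $p\le u\le v$. Since $\phi_d$ increases and $\phi_d(s)/s$ is nonincreasing,

$$
\sigma p\le s_0\le s_1,\qquad \tau\le\tau_0\le\tau_1 . \tag{A3}
$$

In particular, $0\le D_0\le D_1$.

The convex function $\sigma s-\phi_d(s)$ takes the values $0,D_0,D_1$ at the same points. Thus $D_0(v-p)\le hD_1$, that is,

$$
D_0(v-u)\le h(D_1-D_0). \tag{A4}
$$

Next, $\phi_{w-x}$ takes the values $\sigma p,\ p,\ \psi(w-x)$ at $s_0<u<1$, and $\psi(w-x)\ge v$. Likewise, $\phi_{w-y}$ takes the values $\sigma p,\ p,\ \psi(w-y)$ at $s_1<v<1$, and $\psi(w-y)\ge u$. Comparing consecutive slopes gives

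$$
\frac{\tau p}{u-s_0}\ge\frac{v-p}{1-u},\qquad \frac{\tau p}{v-s_1}\ge\frac{u-p}{1-v}. \tag{A5}
$$

Because $v-s_1=\tau v+D_1$, the second inequality is equivalent to

$$
h\le\bar h:=\frac{\tau u(1-v)}{\tau+D_1}. \tag{A6}
$$

### Step 3: Every attainable pair lies in the region

The first inequality in (A5) remains true when $p$ is increased to $s_0/\sigma$. By (A1), this gives $Q(s_0)\le0$, so $s_0\ge s^*$. Also $s_0\ge\sigma p\ge\sigma(u-\eta)$. Finally, $s_0\le s_1$ is the same as $\tau_1\le m(\tau_0)$. Together with (A3), these facts prove (2).

In (A4), we may replace $h$ by either of its upper bounds:

$$
D_0(v-u)\le\bar h(D_1-D_0),\qquad D_0(v-u)\le\eta(D_1-D_0). \tag{A7}
$$

The second inequality is (4). The first is equivalent to (3), as one sees by dividing the identity

$$
\begin{aligned}
&\tau u(1-v)(D_1-D_0)-D_0(v-u)(\tau+D_1)\\
&\qquad=(1-v)D_1(\tau u+D_0)-(1-u)D_0(\tau v+D_1)
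\end{aligned}
$$

by $(\tau u+D_0)(\tau v+D_1)=uv\tau_0\tau_1$. Conditions (2) and (3) imply $D_1\ge D_0\ge0$ and hence $\bar h<u$. Therefore (4) is redundant when $\eta=1$.

### Step 4: Shape of the region

On the line $\tau_1=m(\tau_0)$, we have $s_1=s_0$ and $D_1-D_0=\sigma(v-u)$. On this line,

$$
\sigma\bar h-D_0=-\frac{Q(s_0)}{\tau+D_1},\qquad \sigma\eta-D_0=s_0-\sigma(u-\eta). \tag{A8}
$$

So (A7) holds at $(r,m(r))$ for every $r\in[\tau,\bar\tau]$. Both inequalities are strict if $u<v$ and $r<\bar\tau$.

Constraint (3) at this point gives

$$
\tau-(1-\rho)r\ge\rho\tau r/m(r)\ge\rho\tau^2 ,
$$

so $\ell$ is well defined and continuous. Solving (3) and (4) for $\tau_1$ yields

$$
\mathcal R_\eta=\{(\tau_0,\tau_1):\tau\le\tau_0\le\bar\tau,\ \ell(\tau_0)\le\tau_1\le m(\tau_0)\}.
$$

This set is compact. If $u<v$, then $\ell<m$ on $[\tau,\bar\tau)$. If $u=v$, then $\ell(r)=m(r)=r$.

### Step 5: Attainment for $\eta>0$

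By Step 4, it suffices to approximate pairs with $\tau<\tau_0<\bar\tau$ and, when $u<v$, with $\ell(\tau_0)<\tau_1<m(\tau_0)$. Fix such a pair. We first find $\zeta\in(0,\sigma)$ such that

$$
s_1-s_0=\zeta(v-u),\qquad h:=\frac{D_0}{\sigma-\zeta}<\min(\eta,\bar h). \tag{A9}
$$

If $u<v$, the first equation determines $\zeta>0$, and $\sigma-\zeta=(D_1-D_0)/(v-u)>0$. The inequality in (A9) is then the strict form of (A7). If $u=v$, then (A8) gives $D_0/\sigma<\min(\eta,\bar h)$, and any sufficiently small $\zeta>0$ works.

Set

$$
p=u-h>0,\qquad \pi=p\,\frac{\sigma-\zeta}{1-\zeta}\in(0,\sigma p).
$$

The affine map $\Lambda(s)=\pi+\zeta(s-\pi)$ satisfies $\Lambda(p)=\sigma p$. By (A9), it also satisfies $\Lambda(u)=s_0$ and $\Lambda(v)=s_1$.

Define $M$ by $(M-\pi)(p-\pi)=(u-\pi)(v-\pi)$. Since $s-\Lambda(s)=(1-\zeta)(s-\pi)$,

$$
M-v=h\,\frac{v-\pi}{p-\pi}=h\,\frac{v-s_1}{\tau p}.
$$

The condition $0<h<\bar h$ therefore gives $v<M<1$.

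Let $Z$ take the values $\varepsilon,1,1/\varepsilon$ with probabilities $\pi,\ M-\pi,\ 1-M$, and let $\psi_\varepsilon$ be its Laplace transform. Put $H_a=\psi_\varepsilon^{-1}\circ\bar F_a$ and take $T_0\perp T_1\mid Z$. This law has the prescribed margins and satisfies Assumptions 2 and 3 with $w=x+y$.

As $\varepsilon\downarrow0$, $\psi_\varepsilon(\xi)$ converges to $\pi+(M-\pi)e^{-\xi}$ locally uniformly on $(0,\infty)$. The inverses therefore converge on $(\pi,M)$, an interval that contains $\sigma p,p,u$ and $v$. Consequently,

$$
e^{-x}\to\frac{u-\pi}{M-\pi},\qquad e^{-y}\to\frac{v-\pi}{M-\pi},\qquad P(\mathcal A)\to p,\qquad e^{-d}\to\frac{\sigma p-\pi}{p-\pi}=\zeta .
$$

By (A2), the coordinates (5) of this model converge to $(\Lambda(u),\Lambda(v))=(s_0,s_1)$. Its harmed fraction converges to $h<\eta$, so Assumption 4 holds for small $\varepsilon$.

### Step 6: Attainment for $\eta=0$

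Any frailty law and any $w\in[x,x+y]$ can be realized. Given $Z$, draw the two landmark survival indicators with marginal probabilities $e^{-xZ},e^{-yZ}$ and joint probability $e^{-wZ}$, which respects the Fréchet bounds. Then draw each $T_a$ independently from its law given $Z$ and its own indicator.

Take $w=x$, so that $h=0$. If $u=v$, the region is a single point, which Step 3 shows is attained. Otherwise, fix $\tau_0=\tau<\tau_1<m(\tau)$, and put $\zeta=(s_1-s_0)/(v-u)\in(0,\sigma)$ and $p=u$. Define $\pi$ as in Step 5, and let $Z$ equal $\varepsilon$ with probability $\pi$ and 1 otherwise. The limit calculation of Step 5 applies with $M=1$ and again gives $(s_0,s_1)$. ∎

## B Proofs of Corollaries 1 and 2 and the Remark

**Corollary 1.** Each $q_a$ is continuous and increasing. By (1), Theorem 1 and Step 4, the infimum and supremum of the attainable values are $L$ and $U$.

To see that these values form an interval, start from any admissible model and decrease $w$ to $x$. This decreases $h$ to zero, so Assumption 4 continues to hold. Two models with $w=x$ can then be joined by mixing their frailty laws, keeping $w=x$ throughout.

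Along these paths, $x,y$ and $d$ vary continuously, because $\psi$ is strictly decreasing and jointly continuous in its argument and the mixing weight. By (A2), $\delta^{PS}$ also varies continuously. The intermediate value theorem completes the proof. ∎

**Corollary 2.** Part 1 follows from $(\tau,\tau)\in\mathcal R_\eta$ and $\tau_1\ge\tau_0$. Under monotonicity, $\bar\tau=\tau$.

For part 2, (3) gives

$$
\tau_1-\tau\ge\frac{\tau_1}{\tau_0}\,\frac{\tau_0-\tau}{\rho}\ge\frac{\tau_0-\tau}{\rho}.
$$

Convexity and monotonicity of $q_1$, followed by the second hypothesis, then give

$$
q_1(\tau_1)-q_1(\tau)\ge\frac{q_1(\tau_0)-q_1(\tau)}{\rho}\ge q_0(\tau_0)-q_0(\tau).
$$

Hence $\delta^{PS}\ge\delta(\tau)$.

For part 3, $q_a(r)=-\log(1-r)/\lambda_a$, so part 2 applies when $\rho\lambda_1\le\lambda_0$. For the converse, $\eta=1$ implies $\bar\tau>\tau$, and $\ell$ equals the first term in its definition. Thus $\ell'(\tau)=1/\rho$. The right derivative of $q_1\{\ell(r)\}-q_0(r)$ at $\tau$ is $\{1/(\rho\lambda_1)-1/\lambda_0\}/\sigma$, which is negative when $\rho\lambda_1>\lambda_0$. ∎

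**Gamma frailty.** Take $\psi(\xi)=(1+\kappa\xi)^{-1/\kappa}$; the scale of $Z$ can be absorbed into $H_a$. By (A2) and $w\le2x$,

$$
(1-\tau_0)^{-\kappa}-1=\frac{\kappa d}{1+\kappa x}\le\frac{2\kappa d}{1+\kappa w}=2(\sigma^{-\kappa}-1)\le\sigma^{-2\kappa}-1 .
$$

Therefore $1-\tau_0\ge\sigma^2$. ∎

## C Proof of Theorem 2 and of Coverage

**Step 1: Continuity of the region.** For $u\le v$, parametrize $\mathcal R_\eta$ by $(\beta_1,\beta_2)\in[0,1]^2$ through

$$
\tau_0=\tau+\beta_1(\bar\tau-\tau),\qquad \tau_1=\beta_2\,\ell(\tau_0)+(1-\beta_2)\,m(\tau_0).
$$

The root $s^*$ is simple, and the denominator $\tau-(1-\rho)\tau_0$ is at least $\rho\tau^2$. For fixed $\eta$, this parametrization is therefore locally Lipschitz in $(u,v)$, uniformly in $(\beta_1,\beta_2)$.

At $u=v$, the set $\mathcal S$ lies on the diagonal and is unchanged by exchanging the arms. Hence $\mathcal S(u,v)$ is locally Lipschitz in Hausdorff distance on all of $(0,1)^2$.

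**Step 2: Inversion.** On $\mathcal S(u,v)$ we have $s^*\le s_a\le\sigma\bar F_a(t_0)$. This range is a compact subset of $(\bar F_a(t^*),\bar F_a(t_0))$, where $\bar F_a^{-1}$ is Lipschitz. For $s$ near this range and small $\epsilon_n$,

$$
\bar F_a^{-1}(s+\epsilon_n)\le\widehat{\bar F}_a^{-1}(s)\le\bar F_a^{-1}(s-\epsilon_n).
$$

Together with Step 1, this proves part 1.

Similarly, on the event $\epsilon_n\le c_n$, every $(s_0,s_1)\in\mathcal S(u,v)$ satisfies

$$
\widehat{\bar F}_a^{-1}(s_a+c_n)\le\bar F_a^{-1}(s_a)\le\widehat{\bar F}_a^{-1}(s_a-c_n).
$$

The true $(u,v)$ is among the admissible $(u',v')$ on this event. This proves the coverage statement in Section 3.2.

**Step 3: Double robustness.** Replacing the nuisance estimators by their limits changes $\widehat{\bar F}_a$ by $o_P(1)$, uniformly in $t$. The resulting summands are bounded and have uniformly bounded variation in $t$. They are thus differences of bounded monotone processes and obey a uniform law of large numbers. By Assumption 1, their mean is

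$$
\bar F_a(t)+E\Big[\Big\{\frac{e_a(X)}{e_a^\dagger(X)}-1\Big\}\{\mu_a(t\mid X)-\mu_a^\dagger(t\mid X)\}\Big].
$$

The last term vanishes under either specification. Hence $\epsilon_n\to0$ in probability, and part 2 follows from part 1. ∎

## D Proof of Theorem 3: Positive Dependence

Under Assumption 5, $p=K(u,v)\ge uv>0$. The coordinates (5) are characterized by

$$
K(s_0,v)=\sigma p=K(u,s_1).
$$

These solutions are unique, because a nondecreasing concave function is strictly increasing below its maximum.

For the constructions, we spread mass uniformly over the cells of a grid on $[0,1]^2$. Such a copula is concave in its first argument if the cumulative conditional probabilities of the rows are nonincreasing from each row to the next. The same holds for the second argument and the columns.

### Step 1: Necessity in part 1

The concave function $K(\cdot,v)$ passes through $(0,0)$, $(s_0,\sigma p)$, $(u,p)$ and $(1,v)$. Comparing slopes gives $s_0\le\sigma u$ and the first inequality of (A5). Also $\sigma p\le s_0$. As in Appendix A, it follows that $Q(s_0)\le0$, so $s_0\ge s^*$. The same argument for $K(u,\cdot)$ gives $s^*\le s_1\le\sigma v$.

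### Step 2: Attainment in part 1

Fix $s_0\in[s^*,\sigma u]$ and $s_1\in[s^*,\sigma v]$, and put $p=s^*/\sigma$. Cut the rows at $s_0,u$ and the columns at $s_1,v$, and assign the masses

$$
\begin{pmatrix}
\sigma^2p&\sigma\tau p&s_0-\sigma p\\
\sigma\tau p&\tau^2p&u-s_0-\tau p\\
s_1-\sigma p&v-s_1-\tau p&1-u-v+p
\end{pmatrix}.
$$

The margins are uniform. The cumulative conditional probabilities of the three rows are

$$
\frac{\sigma p}{s_0}(\sigma,1),\qquad \frac{\tau p}{u-s_0}(\sigma,1),\qquad \frac{(s_1-\sigma p,\ v-p)}{1-u}.
$$

The first dominates the second because $s_0\le\sigma u$. The second dominates the third because $s_1-\sigma p\le\sigma(v-p)$ and, by (A1),

$$
\frac{\tau p}{u-s_0}\ge\frac{\tau p}{u-s^*}=\frac{v-p}{1-u}.
$$

Since $\sigma p/s_0\le1$, these comparisons show that the last column is nonnegative. The same argument applies to the columns and shows that the last row is nonnegative. The resulting copula satisfies Assumption 5 and has the required coordinates.

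### Step 3: Necessity in part 2

Symmetry gives $K(u,s_0)=K(s_0,u)\le K(s_0,v)=\sigma p$. Hence $s_0\le s_1$, which is $\tau_1\le m(\tau_0)$.

Put

$$
k=\frac{\tau p}{u-s_0},\qquad j=\min\{\sigma p/v,\ k\}.
$$

By concavity, the slope of $K(s_0,\cdot)$ on $[u,v]$ is at most $K(s_0,v)/v=\sigma p/v$. It is also at most the slope on $[s_0,u]$. By symmetry and the rectangle inequality for copulas, the latter slope satisfies

$$
\frac{K(u,s_0)-K(s_0,s_0)}{u-s_0}\le\frac{K(u,v)-K(s_0,v)}{u-s_0}=k .
$$

Thus $K(u,s_0)\ge\sigma p-j(v-u)$, an inequality that is trivial when $u=v$.

Concavity of $K(u,\cdot)$ and $s_0\le s_1<v$ now give

$$
\frac{\tau p}{v-s_1}\le\frac{p-K(u,s_0)}{v-s_0}\le\frac{\tau p+j(v-u)}{v-s_0}. \tag{D1}
$$

Substituting the two candidates for $j$, we obtain

$$
v-s_1\ge\max\Big\{u-s_0,\ \frac{\tau v(v-s_0)}{v-\sigma u}\Big\}.
$$

Dividing by $v$ gives the stated lower boundary.

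### Step 4: Attainment in part 2

Fix $s_0\in[s^*,\sigma u]$. Put $p=s_0/\sigma$, define $k$ and $j$ as in Step 3, and let $b=v-s_0$. We construct one copula for each boundary and then mix them.

Let $K_1$ have rows and columns cut at $s_0,v$, with masses

$$
\begin{pmatrix}
s_0-jb&jb&0\\
jb&(k-j)b&(1-k)b\\
0&(1-k)b&1-v-(1-k)b
\end{pmatrix}.
$$

The cumulative conditional probabilities of its rows are

$$
(1-jb/s_0,\ 1),\qquad (j,\ k),\qquad \big(0,\ (1-k)b/(1-v)\big).
$$

These are nonincreasing because $jv\le s_0$, $k\le1$ and $b\le k(1-s_0)$. The second inequality is equivalent to $s_0\le\sigma u$, and by (A1) the third is equivalent to $Q(s_0)\le0$. Together with $j\le k$, they also make all masses nonnegative. So $K_1$ satisfies Assumptions 5 and 6. Moreover,

$$
K_1(u,v)=p,\qquad K_1(s_0,v)=\sigma p,\qquad K_1(u,s_0)=\sigma p-j(v-u).
$$

Since $K_1(u,\cdot)$ is linear on $[s_0,v]$, equality holds throughout (D1). Thus $K_1$ attains the lower boundary for $\tau_1$.

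Next, mix the copula $\min(\cdot,\cdot)$ with the copula that is uniform on each of $[0,s_0]^2$ and $[s_0,1]^2$. Both satisfy Assumptions 5 and 6. As the mixing weight varies, the value at $(u,v)$ ranges from $s_0+(u-s_0)(v-s_0)/(1-s_0)$ to $u$. By (A1), this range contains $p=s_0/\sigma$. Choose the mixture $K_2$ with $K_2(u,v)=p$. Then $K_2(s_0,v)=K_2(u,s_0)=\sigma p$, so $K_2$ attains $s_1=s_0$, the upper boundary for $\tau_1$.

For any $s_1$ between the two boundary values, $K_1(u,s_1)\le\sigma p\le K_2(u,s_1)$. Some convex combination of $K_1$ and $K_2$ therefore equals $\sigma p$ at $(u,s_1)$. This combination satisfies Assumptions 5 and 6 and retains the values $p$ at $(u,v)$ and $\sigma p$ at $(s_0,v)$. It attains $(s_0,s_1)$. ∎
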